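# Nonergodic convergence of products of resolvents in finite dimension: cyclic, reshuffled and Markov orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Consider finitely many maximal monotone operators on a finite dimensional Euclidean space, whose sum has a nonempty bounded set $S$ of zeros. One resolvent is applied at each iteration, with nonincreasing steps $\lambda_k\to0$. We prove that if $\sum\lambda_k^2=\infty$, the distance from the iterates to $S$ tends to zero for the cyclic order. It tends to zero in probability for every stationary random order that is balanced, meaning that the numbers of calls to the operators differ by a bounded amount. No averaging, continuity, strong monotonicity or qualification condition is used. For orders generated by a finite irreducible Markov chain, balance and $\sum\lambda_k^2=\infty$ are necessary and sufficient for convergence in probability on all such problems. For random reshuffling, almost sure convergence on all such problems holds exactly when $\sum\lambda_k^2=\infty$ and $\lambda_k^2\log k\to0$.*

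**Résumé.** — *En dimension finie, on étudie des produits de résolvantes dont les pas décroissent vers zéro et ne sont pas de carré sommable. Si l'ensemble des zéros de la somme des opérateurs est non vide et borné, la distance des itérés à cet ensemble tend vers zéro pour l'ordre cyclique, et en probabilité pour tout ordre stationnaire équilibré. On détermine aussi les chaînes de Markov finies irréductibles qui assurent cette convergence en probabilité pour tous ces problèmes.*

## 1. INTRODUCTION

Let $A_1,\dots,A_m$, $m\ge2$, be maximal monotone operators on a finite dimensional Euclidean space $X$. The problem to be solved is

$$\text{Find } x\in X \text{ such that } 0\in A_1x+\dots+A_mx. \tag{P}$$

The simplest decomposition method for (P) stores one vector and applies one resolvent at a time:

$$x_{k+1}=(I+\lambda_kA_{i_k})^{-1}x_k. \tag{1}$$

We call the sequence of labels $i_k\in\{1,\dots,m\}$ the *order*. Throughout the paper, **the solution set $S$ of (P) is nonempty and bounded, and the steps $\lambda_k$ are deterministic, positive, nonincreasing and tend to zero.** We ask when $\operatorname{dist}(x_k,S)\to0$. If the solution is unique, this means that the whole sequence converges to it.

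The classical results for general monotone operators concern weighted averages of the iterates. They are due to Lions [10] and Passty [13] for the cyclic order, and to Bianchi [2] for independent sampling. For a single operator, Brezis and Lions [4] showed that averaging is unnecessary when $\sum\lambda_k^2=\infty$. Mahey and Pham Dinh Tao [11] avoided it for two operators by solving a regularized problem for each value of the step. In their conclusion they conjectured that a single loop converges if the steps decrease very slowly, and noted that they knew no counterexample with $\sum\lambda_k^2=\infty$.

With more operators the question gains in interest. Indeed, Ryu [14] proved that no resolvent splitting with fixed parameters, acting on $X$ itself, solves all problems with three operators (see also [12]). The choice of the order also becomes a central issue.

The nonergodic results that we know use further structure. Convex minimization is treated in [1] and [17]. Random reshuffling, where the operators are called in successive independent uniform permutations, is analyzed in [6] for strongly monotone Lipschitz problems. For the reshuffled extragradient method and its variants, [7] and [5] cover monotone Lipschitz problems, but in that generality their bounds concern an average or the best iterate. It is also known that independent noise can prevent extragradient iterates from converging on a bilinear game [9].

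We call an order *balanced* if the numbers of calls to any two operators differ by a bounded amount. Our results are the following.

- If $\sum\lambda_k^2=\infty$, then $\operatorname{dist}(x_k,S)\to0$ for the cyclic order, and for every balanced order whose local statistics settle down in the sense of section 2 (Theorem 1).
- For the same steps, $\operatorname{dist}(x_k,S)\to0$ in probability for every stationary balanced order, with no mixing assumption (Theorem 2).
- For an order generated by a finite irreducible Markov chain, convergence in probability holds on all problems if and only if the order is balanced and $\sum\lambda_k^2=\infty$. For random reshuffling, almost sure convergence holds on all problems if and only if $\sum\lambda_k^2=\infty$ and $\lambda_k^2\log k\to0$ (Theorem 3).

For instance, with $\lambda_k=(k+1)^{-\alpha}$, sampling without replacement succeeds on all problems exactly when $0<\alpha\le1/2$. Sampling with replacement does so for no $\alpha>0$. The positive results extend to extragradient steps (section 6).

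The difficulty is that a monotone flow can rotate forever around a solution. The only damping then comes from the discretization. It is of size $\lambda_k^2$, and so is the error due to splitting. Moreover, a multivalued operator selects values that depend on the recent labels, however small the step is, so the iterates cannot be compared sharply with a fixed multiplier. We compare them with a multiplier that reacts to the order. This adapts the idea of correctors, or perturbed test functions, from homogenization [8]. We combine it with an averaging argument of the kind used in [13], applied separately to each pattern of the order.

## 2. PRELIMINARY RESULTS

We use the following facts from [3].

**PROPOSITION 1 :** *Let $A$ be maximal monotone on $X$.*

1. *The graph $Gr(A)$ is closed, and each set $Ax$ is closed and convex.*
2. *If $\langle a-\alpha,z-\zeta\rangle\ge0$ for all $(\zeta,\alpha)\in Gr(A)$, then $a\in Az$.*
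3. *For $\lambda>0$, $(I+\lambda A)^{-1}$ is single valued and defined on $X$.*
4. *If $F:X\to X$ is monotone and Lipschitz, then $A+F$ is maximal monotone.*

The positive results will be proved for an inexact version of (1), of the type introduced by Solodov and Svaiter [15]. We require that, for all large $k$,

$$x_{k+1}=x_k-\lambda_ka_k,\qquad a_k\in A_{i_k}z_k,\qquad \|z_k-x_{k+1}\|\le\eta_k\lambda_k\|a_k\|, \tag{2}$$

where $\eta_k\to0$. Iteration (1) is the case $z_k=x_{k+1}$.

A *multiplier* at $p\in S$ is a family $y_i\in A_ip$ with $\sum_iy_i=0$. Given one, put

$$g_k=\langle a_k-y_{i_k},z_k-p\rangle\ge0 .$$

For $i=i_k$ and $(\zeta,\alpha)\in Gr(A_i)$, the inequality $\langle a_k-\alpha,z_k-\zeta\rangle\ge0$ can be written

$$0\le g_k+\langle a_k-y_i,p-\zeta\rangle+\langle y_i-\alpha,z_k-\zeta\rangle. \tag{3}$$

Define $D_k\in\mathbb R^m$ by

$$D_k^i=\#\{l<k: i_l=i\}-k/m .$$

The order is balanced exactly when $\{D_k\}$ is bounded. In that case $D_k$ takes finitely many values, and there is an integer $L$ such that every label occurs among any $L$ consecutive indices. Also, for any multiplier, the sequence $d_k=-\sum_iD_k^iy_i$ is bounded and satisfies $d_k-d_{k+1}=y_{i_k}$.

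Suppose now that $\sum\lambda_k^2=\infty$. Put

$$\tau_k=\sum_{l<k}\lambda_l^2,\qquad I_n=\{k:n\le\tau_k<n+1\},\qquad \ell_n=\max_{k\in I_n}\lambda_k ,$$

for $n$ large. The *pattern of depth $r$* at time $k\ge r$ is $(D_{k-r},\dots,D_{k+1})$. A pattern $u$ determines the label $i_k$, which we denote by $i(u)$. There are countably many patterns, and a balanced order uses finitely many of each depth.

Let $\chi_k^u$ be $1$ if the pattern $u$ occurs at time $k$, and $0$ otherwise. Given numbers $\pi_u$, put

$$\Delta_n(u)=\inf_{N\ge1}\Big\{N\ell_n+\sum_{k\in I_n}\lambda_k^2\Big|\frac1N\sum_{l=0}^{N-1}\chi^u_{k+l}-\pi_u\Big|\Big\}. \tag{4}$$

We call the order *steady* if the $\pi_u$ can be chosen so that $\Delta_n(u)\to0$ for every $u$. A periodic balanced order is steady: take for $N$ the period and for $\pi_u$ the frequency of $u$.

For a finitely supported sequence $\kappa$ of scalars or vectors, extended by zero to $\mathbb Z$, write $TV(\kappa)=\sum_k\|\kappa_{k+1}-\kappa_k\|$.

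**LEMMA 1 :** *If $\kappa$ is supported in $I_n$, $\|\kappa_k\|\le B\lambda_k^2$ and $TV(\kappa)\le B\ell_n$, then*

$$\Big\|\sum_k(\chi_k^u-\pi_u)\kappa_k\Big\|\le B\,\Delta_n(u).$$

*Proof :* We have $\|\sum_k(\chi^u_k-\chi^u_{k+l})\kappa_k\|\le l\,TV(\kappa)$. Replacing $\chi_k^u$ by its mean over $N$ consecutive times therefore changes the sum by at most $BN\ell_n$. The result follows from (4). ∎

## 3. COMPARISON TECHNIQUES

In this section the order is balanced and the iterates satisfy (2). For all vectors $p,b,\omega$, expanding a square gives

$$\begin{aligned}\|x_{k+1}-p-\omega\|^2={}&\|x_k-p-\omega-\lambda_kb\|^2-2\lambda_k\langle a_k-b,z_k-p\rangle\\&-\lambda_k^2\|a_k-b\|^2+2\lambda_k\langle a_k-b,\ \omega+z_k-x_{k+1}\rangle.\end{aligned}\tag{5}$$

### 3.1. Boundedness results

**PROPOSITION 2 :** *The sequence $\{x_k\}$ is bounded. For each $p\in S$ and each multiplier at $p$, there are a constant $C_p$ and numbers $E_k=\|x_k-p\|^2+o(1)$ such that, for large $k$,*

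$$E_{k+1}\le E_k-2\lambda_kg_k-\tfrac12\lambda_k^2\|a_k\|^2+C_p\lambda_k^2. \tag{6}$$

*Consequently there is a constant $C$ such that, for large $k$ and all $k'>k$,*

$$\sum_{l=k}^{k'-1}\big(\lambda_l^2\|a_l\|^2+\lambda_lg_l\big)\le C(1+\tau_{k'}-\tau_k). \tag{7}$$

*Proof :* Since $\{d_k\}$ is bounded, summation by parts shows that $\omega_k=\sum_{l\ge k}\lambda_ly_{i_l}$ converges and is $O(\lambda_k)$. Put $E_k=\|x_k-p-\omega_k\|^2$, and apply (5) with $b=y_{i_k}$ and $\omega=\omega_{k+1}$. The last term of (5) is at most $2\lambda_k^2\|a_k-y_{i_k}\|(C+\eta_k\|a_k\|)$. This gives (6) as soon as $\eta_k\le1/8$. It remains to prove boundedness, from which the other assertions follow.

Consider large $k$, so that $\lambda_k\le1$, and put

$$R_k=\sum_{l=k}^{k+L-1}\big(g_l+\tfrac12\|a_l\|^2\big).$$

By (6), $E_{k+L}\le E_k-\lambda_{k+L}^2R_k+C_pL\lambda_k^2$. If $R_k\ge C_pL$, it follows that

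$$E_{k+L}+C_pL\lambda_{k+L}^2\le E_k+C_pL\lambda_k^2 .$$

In all cases $E_{k+L}\le E_k+C_pL$. It is therefore enough to bound $x_k$ over the indices with $R_k<C_pL$.

Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to e$ along such indices. For $k\le l<k+L$, the quantities $a_l$, $g_l$ and $z_l-x_k$ stay bounded. Fix a label $i$, write (3) at an index $l$ of this range with $i_l=i$, and divide by $\|x_k\|$. In the limit, $\langle y_i-\alpha,e\rangle\ge0$ for all $(\zeta,\alpha)\in Gr(A_i)$. Hence $\langle y_i-\alpha,p+te-\zeta\rangle\ge0$ for $t\ge0$, and $y_i\in A_i(p+te)$ by Proposition 1.2. As this holds for every $i$, the set $S$ contains a half-line, a contradiction. ∎

### 3.2. Multipliers that follow the order

Inequality (6) is too crude when $\sum\lambda_k^2=\infty$. To refine it, call a sequence $\{w_k\}$, defined for large $k$, a *comparison sequence at $q\in S$* if it is bounded and

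$$b_k:=w_k-w_{k+1}\in A_{i_k}q .$$

Convex combinations of comparison sequences at $q$ are comparison sequences at $q$.

**LEMMA 2 :** *Let $w$ be a comparison sequence at $q$. If $k\to\infty$, $k'>k$ and $\tau_{k'}-\tau_k$ stays bounded, then*

$$\sum_{l=k}^{k'-1}\lambda_l^2\|a_l-b_l\|^2\le\|x_k-q\|^2-\|x_{k'}-q\|^2+2\sum_{l=k}^{k'-1}\lambda_l^2\langle a_l-b_l,w_{l+1}\rangle+o(1). \tag{8}$$

*Proof :* Apply (5) at the index $l$ with $p=q$, $b=b_l$ and $\omega=\lambda_lw_{l+1}$, so that $\omega+\lambda_lb_l=\lambda_lw_l$. By monotonicity, $\langle a_l-b_l,z_l-q\rangle\ge0$. Replacing $\lambda_l$ by $\lambda_{l+1}$ on the left side costs $O(\lambda_l-\lambda_{l+1})$, because $x$ and $w$ are bounded. The squares then telescope. The terms containing $z_l-x_{l+1}$ add up to $o(1)$ by (2) and (7). ∎

We now construct comparison sequences for which the last sum in (8) can be controlled. Let $y$ be a multiplier at $q$, and put

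$$V_i=\{v: y_i\pm\varepsilon v\in A_iq\text{ for some }\varepsilon>0\},\qquad C_i=(A_iq-y_i)\cap V_i .$$

Then $V_i$ is a subspace, and $y_i+C_i$ is the smallest face of $A_iq$ containing $y_i$. Each $C_i$ is closed and convex. As the dimension is finite, there is $r_0>0$ such that each $C_i$ contains the closed ball of $V_i$ with center $0$ and radius $r_0$.

**PROPOSITION 3 :** *There is a constant $B$ with the following property. For every large $N$, there are comparison sequences $w^0,\dots,w^{N-1}$ at $q$ such that, for $k\ge N$, the affine function*

$$\psi_k(a)=\frac1N\sum_{\nu=0}^{N-1}\langle a-b_k^\nu,w^\nu_{k+1}\rangle$$

*depends only on the pattern of depth $N$ at time $k$, and satisfies*

$$\psi_k(a)\le\frac BN(1+\|a\|)\qquad\text{for all } a\in y_{i_k}+C_{i_k}. \tag{9}$$

*Proof :* We look for $w_k=d_k+v_k$, with $v_{k+1}=v_k-c_k$ and $c_k\in C_{i_k}$. Then $b_k=y_{i_k}+c_k\in A_{i_k}q$. For a given $\nu$, cut the integers $k\ge\nu$ into consecutive blocks of length $N$. Each block starts with $v=0$, so $v_k$ stays in $V=V_1+\dots+V_m$. A block has two phases, the second of which has a length $N_0$ chosen below.

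*First phase.* Put

$$c_k=\operatorname{Proj}_{C_{i_k}}(v_k+d_{k+1}).$$

Then $w_{k+1}=v_k+d_{k+1}-c_k$ is normal to $C_{i_k}$ at $c_k$, that is,

$$\langle a-b_k,w_{k+1}\rangle\le0\qquad\text{for all }a\in y_{i_k}+C_{i_k}. \tag{10}$$

Let $P_i$ be the orthogonal projection on $V_i$. By (10), $\langle c_k,w_{k+1}\rangle\ge r_0\|P_{i_k}w_{k+1}\|$. Since $d$ is bounded,

$$\begin{aligned}\|v_{k+1}\|^2&=\|v_k\|^2-2\langle c_k,v_{k+1}\rangle-\|c_k\|^2\\&\le\|v_k\|^2-2r_0\|P_{i_k}v_{k+1}\|-\tfrac12\|c_k\|^2+C .\end{aligned}$$

Add $L$ consecutive inequalities, and use $\|v_{l+1}-v_k\|\le\|c_k\|+\dots+\|c_l\|$. The terms that are linear in $\|c_l\|$ are absorbed by the quadratic ones, and every label occurs. Thus

$$\|v_{k+L}\|^2\le\|v_k\|^2-2r_0\sum_i\|P_iv_k\|+C'.$$

Now $\sum_i\|P_iv\|$ is a norm on $V$. So $\|v_k\|$ decreases over $L$ steps whenever it is large, while its square grows by at most $C$ in one step. Hence $\|v_k\|\le R$ in this phase, with $R$ independent of the block and of the length of the phase.

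*Second phase.* Fix linear maps $\Lambda_i:V\to V_i$ with $\sum_i\Lambda_i=I$, and an integer $n_0\ge1$ such that $\|\Lambda_iv\|\le n_0r_0$ for $\|v\|\le R$. Put $N_0=n_0L$. Let $v$ be the vector reached when $N_0$ indices remain in the block. Set $c_k=\Lambda_iv/n_0$ at the next $n_0$ occurrences of each label $i$, and $c_k=0$ at the other indices. Then $c_k\in C_{i_k}$, and $v_k$ is back at $0$ when the next block starts.

This defines $w^\nu$, with a bound independent of $N$ and $\nu$. The pair $(w_k^\nu,w_{k+1}^\nu)$ is determined by the position of $k$ in its block and by the pattern of depth $N$ at time $k$. As $\nu$ varies, the position takes each value once, so $\psi_k$ depends only on the pattern. By (10), all but $N_0$ of its $N$ terms are nonpositive on $y_{i_k}+C_{i_k}$. This gives (9). ∎

## 4. MAIN CONVERGENCE RESULT

We state the result along a sequence of times, as this form is needed for random orders.

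**THEOREM 1 :** *Let $S$ be nonempty and bounded, let $\lambda_k\downarrow0$ with $\sum\lambda_k^2=\infty$, and let $\{x_k\}$ satisfy (2) for a balanced order.*

1. *Let $k_j\to\infty$, with $k_j\in I_{n_j}$. Suppose that, for some numbers $\pi_u$, we have $\Delta_{n_j-h}(u)\to0$ for every pattern $u$ and every integer $h\ge0$. Then $\operatorname{dist}(x_{k_j},S)\to0$.*
2. *If the order is steady, in particular if it is cyclic, then $\operatorname{dist}(x_k,S)\to0$.*

*Proof :* Part 2 follows from part 1. The hypothesis of part 1 passes to subsequences, so it suffices to prove its conclusion along some subsequence.

*Step 1: limits on the time scale $\tau$.* For $s\le0$ and large $j$, let $k_j(s)$ be the index $k$ such that $\tau_k\le\tau_{k_j}+s<\tau_{k+1}$. Thus $k_j(0)=k_j$. Let $P$ be the orthogonal projection on the affine hull of $S$, and choose an affine basis of this hull among the points of $S$.

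For each point $p$ of the basis, $E_k-C_p\tau_k$ is eventually nonincreasing, by (6). By Helly's selection theorem, we may assume that $\|x_{k_j(s)}-p\|^2$ converges for every $s\le0$, to a function of locally bounded variation. The differences of these squared distances are affine coordinates of $Px_{k_j(s)}$. Therefore the limits

$$Q(s)=\lim_jPx_{k_j(s)},\qquad \rho(s)=\lim_j\|x_{k_j(s)}-Px_{k_j(s)}\|^2$$

exist and have locally bounded variation. For $p\in S$, put

$$f_p(s)=\rho(s)+\|Q(s)-p\|^2=\lim_j\|x_{k_j(s)}-p\|^2,$$

$$\delta(s)=\inf_{p\in S}f_p(s)=\rho(s)+\operatorname{dist}(Q(s),S)^2=\lim_j\operatorname{dist}(x_{k_j(s)},S)^2 .$$

We must show that $\delta(0)=0$.

By (6), $f_p(s)-C_ps$ is nonincreasing for each $p\in S$. The one-sided limits of $\delta$ are the infima of those of the $f_p$, since $\rho$ and $Q$ have one-sided limits. Hence

$$\delta(s-)\ge\delta(s)\ge\delta(s+), \tag{11}$$

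where the second inequality is for $s<0$.

*Step 2: means over a window.* Fix $s<t\le0$. Let $J_j=\{k:k_j(s)\le k<k_j(t)\}$, and for any sequence $\phi$ write

$$\mathsf M_j[\phi]=\frac1{t-s}\sum_{k\in J_j}\lambda_k^2\phi_k .$$

Fix $p\in S$ and a multiplier $y$ at $p$, independently of $s$ and $t$. By (7),

$$\limsup_j\mathsf M_j[\|a\|^2]\le C\Big(1+\frac1{t-s}\Big),\qquad \mathsf M_j[g]\to0. \tag{12}$$

We have $\lambda_k^2a_k=\lambda_k(x_k-x_{k+1})$ and $1_{\{i_k=i\}}-1/m=D^i_{k+1}-D^i_k$. Since $x$ and $D$ are bounded and the steps are monotone, summation by parts gives

$$\mathsf M_j[a]\to0,\qquad \mathsf M_j[1_{\{i_k=i\}}]\to1/m. \tag{13}$$

Pass to a further subsequence, which does not change $\rho$ or $Q$, along which $\mathsf M_j[x]$ tends to some point $q$ and $\mathsf M_j[\chi^ua]$ converges for every $u$.

The window $J_j$ is covered by the intervals $I_{n_j-h}$, with $h$ in a fixed finite set. On $J_j\cap I_n$, the sequences $\lambda_k^2$ and $\lambda_k^2x_k$ have total variation $O(\ell_n)$, because $\sum_{I_n}\lambda_k^3\|a_k\|=O(\ell_n)$ by (7). Lemma 1 and the bound $\|z_k-x_k\|\le2\lambda_k\|a_k\|$ then give

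$$\mathsf M_j[\chi^u]\to\pi_u,\qquad \mathsf M_j[\chi^uz]\to\pi_uq. \tag{14}$$

If $\pi_u=0$, then $\mathsf M_j[\chi^u\|a\|]\to0$ by (12) and the Cauchy–Schwarz inequality. Such patterns are omitted from all sums below. If $\pi_u>0$, write $\lim_j\mathsf M_j[\chi^ua]=\pi_u\bar a_u$.

We claim that $\bar a_u\in A_{i(u)}q$. Multiply (3) by $\chi^u_k$ and take means. By (12) and (14), we obtain

$$\langle\bar a_u-\alpha,q-\zeta\rangle\ge\gamma_u:=\langle\bar a_u-y_{i(u)},q-p\rangle\qquad\text{for all }(\zeta,\alpha)\in Gr(A_{i(u)}).$$

If $\gamma_u\ge0$, Proposition 1.2 gives $\bar a_u\in A_{i(u)}q$, and the choice $(\zeta,\alpha)=(q,\bar a_u)$ shows that $\gamma_u=0$. Thus $\gamma_u\le0$ in all cases. On the other hand, (13) gives $\sum_u\pi_u\gamma_u=0$, the sum being over the patterns of any fixed depth. So every $\gamma_u$ vanishes, and the claim follows.

Now put

$$\bar y_i=m\lim_j\mathsf M_j[1_{\{i_k=i\}}a]=m\sum_{u:\,i(u)=i}\pi_u\bar a_u .$$

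The sum is again over patterns of a fixed depth, and its value does not depend on that depth. It is a convex combination, so $\bar y_i\in A_iq$. Also $\sum_i\bar y_i=0$ by (13). Therefore $q\in S$, and $\bar y$ is a multiplier at $q$.

Let $C_i$ be the sets of section 3.2 for this multiplier. Since $\bar a_u$ has positive weight in a convex combination of points of $A_{i(u)}q$ equal to $\bar y_{i(u)}$, it belongs to $\bar y_{i(u)}+C_{i(u)}$. Apply Proposition 3 to $q$ and $\bar y$, and write $\psi^u$ for the function attached to a pattern $u$ of depth $N$. As $\psi^u$ is affine, (9) gives

$$\lim_j\mathsf M_j[\psi_k(a_k)]=\sum_u\pi_u\psi^u(\bar a_u)\le\frac BN\Big(1+\limsup_j\mathsf M_j[\|a\|]\Big).$$

The right side tends to zero as $N\to\infty$. Write (8) on $J_j$ for each $w^\nu$, average over $\nu$, and use the convexity of the squared norm. We find that for every $\varepsilon>0$ there is a comparison sequence at $q$, namely $w=\frac1N\sum_\nu w^\nu$ with $N$ large, such that

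$$\liminf_j\mathsf M_j[\|a-b\|^2]\le\frac{f_q(s)-f_q(t)}{t-s}+\varepsilon. \tag{15}$$

*Step 3: $\delta$ is nonincreasing.* By (15), $f_q(t)\le f_q(s)$. By dominated convergence, $q=Pq$ is the mean of $Q$ over $[s,t]$. Hence

$$\delta(t)\le f_q(s)=\rho(s)+\|Q(s)-q\|^2\le\delta(s)+\big(\operatorname{osc}_{[s,t]}Q\big)^2. \tag{16}$$

This holds for all $s<t\le0$. Since $Q$ has bounded variation on $[s,t]$, for each $\varepsilon>0$ there is a finite subdivision of $[s,t]$ such that the oscillation of $Q$ on each open subinterval is at most $\varepsilon$. Apply (16) inside each open subinterval, let the two times tend to its ends, and use (11) at the points of subdivision. This gives

$$\delta(t)\le\delta(s)+\varepsilon\operatorname{Var}_{[s,t]}Q .$$

Letting $\varepsilon\to0$, we get $\delta(t)\le\delta(s)$.

*Step 4: $\delta(0)=0$.* Suppose that $\delta(0)>0$. Take $s=-T$, $t=0$ and $\varepsilon=1/T$ in Step 2, with $T\ge1$, and put

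$$h_k=\|a_k\|^2+T\|a_k-b_k\|^2 .$$

By (12), (15) and the boundedness of the iterates, $\liminf_j\mathsf M_j[h]\le C_1$, with $C_1>0$ independent of $T$. By Step 3 and dominated convergence, the indices with $\operatorname{dist}(x_k,S)^2<\delta(0)/2$ have a weight in $\mathsf M_j$ that tends to zero.

Fix an integer $N$. The first $N$ indices of $J_j$ also have a vanishing weight, and $\lambda_k\le\lambda_{k-l}$ for $l\ge0$. So for infinitely many $j$ there is $k\in J_j$ with

$$\operatorname{dist}(x_k,S)^2\ge\delta(0)/2,\qquad\frac1N\sum_{l=0}^{N-1}h_{k-l}\le2C_1 .$$

As the $b_k$ telescope, such an index satisfies

$$\Big\|\frac1N\sum_{l=0}^{N-1}a_{k-l}\Big\|\le\sqrt{2C_1/T}+\frac2N\sup\|w\|.$$

Along a subsequence, the $N$ labels $i_{k-l}$ are fixed, $x_k$ tends to a point $x$, and each $a_{k-l}$ converges. Since $z_{k-l}\to x$, the limit of $a_{k-l}$ lies in $A_ix$ for the corresponding label $i$. Let $\beta_i\in A_ix$ be the mean of the limits with label $i$. Each label occurs $N/m+O(1)$ times. Thus, if $N$ was chosen large enough for the given $T$,

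$$\operatorname{dist}(x,S)^2\ge\delta(0)/2,\qquad\|\beta_i\|^2\le4mC_1,\qquad\Big\|\sum_i\beta_i\Big\|\le2m\sqrt{2C_1/T}.$$

Let $T\to\infty$ and take a limit point of $(x,\beta_1,\dots,\beta_m)$. As the graphs are closed, we obtain a point of $S$ at positive distance from $S$, which is absurd. ∎

*Remark :* The boundedness of $S$ served only to bound the iterates. Theorem 1 remains true for any nonempty $S$ if $\{x_k\}$ is known to be bounded. The sum of the operators need not be maximal.

## 5. MORE ON THE CHOICE OF THE ORDER

### 5.1. Random orders

When the order is random, the iterates in (2) are assumed to be random variables, and *balanced* means that $\sup_k\|D_k\|$ is almost surely bounded by a constant.

Suppose that the order is balanced, that $\sum\lambda_k^2=\infty$, and that $\Delta_n(u)\to0$ in probability for every $u$, where the $\pi_u$ may be random. Then every sequence $k_j\to\infty$ has a subsequence along which the countably many conditions of Theorem 1.1 hold almost surely. Hence $\operatorname{dist}(x_k,S)\to0$ in probability. We use this observation in the next two proofs.

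**THEOREM 2 :** *Let $S$ be nonempty and bounded, and let $\lambda_k\downarrow0$ with $\sum\lambda_k^2=\infty$. If the order is a balanced stationary process, the iterates (2) satisfy $\operatorname{dist}(x_k,S)\to0$ in probability.*

*Proof :* Put $H_k=-\limsup_{l\to\infty}(D_l-D_k)$, coordinate by coordinate. This is a fixed function of $(i_k,i_{k+1},\dots)$. So $\{H_k\}$ is stationary, takes finitely many values, and satisfies $D_k=H_k-H_0$.

On each event $\{H_0=\mathsf h\}$, the variable $\chi_k^u$ coincides with the indicator of $(H_{k-r}-\mathsf h,\dots,H_{k+1}-\mathsf h)=u$, which is a stationary sequence. Define $\pi_u$ on this event as the limit of the means of that sequence. By the mean ergodic theorem and stationarity,

$$\varepsilon_N:=\sup_{k\ge r}\ \mathbb E\Big|\frac1N\sum_{l=0}^{N-1}\chi^u_{k+l}-\pi_u\Big|\to0 .$$

By (4), $\limsup_n\mathbb E\,\Delta_n(u)\le\varepsilon_N$ for every $N$. Hence $\Delta_n(u)\to0$ in probability. ∎

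A *Markov order* is one of the form $i_k=\iota(\xi_k)$, where $\{\xi_k\}$ is an irreducible homogeneous Markov chain on a finite set and $\iota$ assigns a label to each state. Periodic orders and independent sampling are Markov orders. So is random reshuffling, for which the state is a permutation together with a position in it.

A Markov order is balanced if and only if every closed path of the chain carries all the labels equally often. Indeed, in that case $D_k=H(\xi_k)-H(\xi_0)$ for some function $H$ on the states. Otherwise some closed path has a nonzero imbalance, and almost surely the chain follows it arbitrarily many times in a row.

Given the steps and the law of the order, we say that (1) *converges on all problems*, in probability or almost surely, if $\operatorname{dist}(x_k,S)\to0$ in that sense for every finite dimensional $X$, every family of operators with $S$ nonempty and bounded, and every $x_0$.

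**THEOREM 3 :** *Let $\lambda_k\downarrow0$, and consider a Markov order.*

1. *Iteration (1) converges in probability on all problems if and only if the order is balanced and $\sum\lambda_k^2=\infty$.*
2. *If these two conditions hold and $\lambda_k^2\log k\to0$, it converges almost surely on all problems.*
3. *For random reshuffling, it converges almost surely on all problems if and only if $\sum\lambda_k^2=\infty$ and $\lambda_k^2\log k\to0$.*

*The sufficiency statements also hold for (2).*

Both directions use the standard martingale decomposition. Let $\mathcal P$ be the transition matrix of a finite irreducible chain, and let $f$ be a real function with zero stationary mean. Then $f=h-\mathcal Ph$ for some $h$ with zero stationary mean. The variables $M_{k+1}=h(\xi_{k+1})-\mathcal Ph(\xi_k)$ are bounded martingale differences. For deterministic finitely supported weights $\kappa$,

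$$\sum_k\kappa_kf(\xi_k)=\sum_k\kappa_kM_{k+1}+\sum_k(\kappa_k-\kappa_{k-1})h(\xi_k). \tag{17}$$

The last sum is $O(TV(\kappa))$. By Azuma's inequality, the martingale sum exceeds $t$ in modulus with probability at most $4\exp(-ct^2/\sum|\kappa_k|^2)$.

*Proof of sufficiency :* Condition on $\xi_0$. As $D_k=H(\xi_k)-H(\xi_0)$, the variable $\chi^u_k$ is a function of finitely many consecutive states. Let $\pi_u$ be the stationary mean of this function. For fixed $N$, the variable

$$\phi_k=\Big|\frac1N\sum_{l=0}^{N-1}\chi^u_{k+l}-\pi_u\Big|$$

is a function of the chain of admissible paths of a fixed length, which is again finite and irreducible. Its stationary mean $\varepsilon_N$ tends to zero as $N\to\infty$, by the ergodic theorem.

Apply (17) to $\phi_k-\varepsilon_N$, with $\kappa_k=\lambda_k^2$ on $I_n$. For large $n$, both $TV(\kappa)$ and $\sum\kappa_k^2$ are at most $2\ell_n^2$. So for each $\varepsilon>0$ there is $c>0$ such that, for large $n$,

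$$\mathbb P\big(\Delta_n(u)>\varepsilon_N+\varepsilon\big)\le4\exp(-c/\ell_n^2).$$

Thus $\Delta_n(u)\to0$ in probability, which proves sufficiency in part 1.

Let $k(n)$ be the first index of $I_n$, so that $\ell_n=\lambda_{k(n)}$. If $\lambda_k^2\log k\to0$, the last bound is eventually at most $4k(n)^{-2}$, which is summable in $n$. By the Borel–Cantelli lemma, the order is almost surely steady. Theorem 1.2 gives part 2, and sufficiency in part 3. ∎

### 5.2. Necessity of the conditions

All the counterexamples are planar. Identify $X$ with $\mathbb C$, write $\mathbf i$ for the imaginary unit, and take

$$A_ix=\mathbf ix+y_i,\qquad y_i\in\mathbb R,\qquad\sum_iy_i=0. \tag{18}$$

Then $S=\{0\}$. Fix a final time $K$. Put $G_k=\prod_{l=k}^{K-1}(1+\mathbf i\lambda_l)^{-1}$, and $\kappa_k=\lambda_kG_k$ for $0\le k<K$. Iteration (1) gives

$$x_K=G_kx_k-\sum_{l=k}^{K-1}\kappa_ly_{i_l},\qquad G_{k+1}=(1+\mathbf i\lambda_k)G_k. \tag{19}$$

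*Proof of necessity in Theorem 3.1 :* If $\sum\lambda_k^2<\infty$, take $y=0$ and $x_0\ne0$. Then $|x_K|$ has a positive limit.

Suppose now that $\sum\lambda_k^2=\infty$, and let $K\to\infty$. We have $|G_k|\le1$, and $G_k\to0$ for each fixed $k$. Telescoping $G_k$, $|G_k|^2$ and $|G_k|$ in turn gives

$$\sum\kappa_k=-\mathbf i(1-G_0),\qquad\sum|\kappa_k|^2=1-|G_0|^2,\qquad\sum\lambda_k|\kappa_k|\le C .$$

It follows that $\max|\kappa_k|$, $\sum\lambda_k^2|\kappa_k|$ and $\sum(\lambda_k-\lambda_{k+1})|G_{k+1}|$ all tend to zero. Using (19), we deduce that:

- the sequence $\kappa_{k+1}-\kappa_k$ differs from $\mathbf i\lambda_k\kappa_k$ by $o(1)$ in $\ell^1$;
- the sequence $\lambda_k\kappa_k$ tends to zero in $\ell^2$ and in total variation;
- $TV(|\kappa|^2)\to0$.

Let $\mu$ be the stationary mean of $y_{\iota(\cdot)}$, and apply (17) to $f=y_{\iota(\cdot)}-\mu$. The last sum in (17) tends to zero in $L^2$. This follows from the first two properties and a second application of (17), with $h$ in place of $f$. Therefore

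$$x_K=\mathbf i\mu-Z_K+o(1)\quad\text{in }L^2,\qquad Z_K=\sum_k\kappa_kM_{k+1}.$$

Let $\sigma^2$ be the stationary mean of the nonnegative function $v=\mathcal P(h^2)-(\mathcal Ph)^2$. By the third property and (17) applied to $v-\sigma^2$,

$$\mathbb E|Z_K|^2=\sum_k|\kappa_k|^2\,\mathbb Ev(\xi_k)\to\sigma^2 .$$

The variables $Z_K$ are centered, and they are bounded in $L^4$ by Azuma's inequality. So if $x_K\to0$ in probability, then $\mu^2+\sigma^2=0$.

In that case $v=0$, and $y_{\iota(s)}=h(s)-h(s')$ for every allowed transition $s\to s'$. The sum of $y$ along every closed path is then zero. Taking $y$ equal to $1$ and $-1$ on any two labels, and to $0$ on the others, shows that the order is balanced. ∎

*Proof of necessity in Theorem 3.3 :* By part 1, we may assume that $\sum\lambda_k^2=\infty$. Take $y_1=1$, $y_2=-1$ and the other $y_i$ zero. An *epoch* is a block of $m$ indices carrying one permutation. Fix $0<\varepsilon\le1/2$. Call $[k,K)$ a *stretch* if it is the shortest union of epochs starting at $k$ with $\tau_K-\tau_k\ge\varepsilon$. For large $k$ we have $\tau_K-\tau_k\le2\varepsilon$, so that $|G_l|\ge e^{-\varepsilon}\ge1/2$ on the stretch.

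An epoch that starts at $l$ with the labels $1,2$ or $2,1$ contributes $\pm(\kappa_l-\kappa_{l+1})$ to the sum in (19), and

$$|\kappa_l-\kappa_{l+1}|=|G_l|\,|\lambda_l-\lambda_{l+1}-\mathbf i\lambda_l\lambda_{l+1}|\ge\tfrac12\lambda_{l+1}^2 .$$

The sum of $\lambda_{l+1}^2$ over the epochs of the stretch is at least $(\varepsilon-\lambda_k^2)/m\ge\varepsilon/2m$. For any complex numbers $\zeta_l$, there are signs such that $|\sum\pm\zeta_l|\ge\frac12\sum|\zeta_l|$: align either the real parts or the imaginary parts. Hence some choice of permutations on the stretch forces

$$|x_k|+|x_K|\ge\varepsilon/8m,\qquad\text{whatever } x_k \text{ is}. \tag{20}$$

Suppose that $\lambda_R^2\ge c/\log R$ for some $c>0$ and infinitely many $R$. For such an $R$, large enough, the interval $[R/2,R]$ contains at least $c'R/\log R$ disjoint stretches, each with at most $1+\varepsilon\log R/(mc)$ epochs. If $\varepsilon$ is small enough, each of them receives its prescribed permutations with probability at least $R^{-1/2}/m!$, independently of the others. The probability that at least one does tends to $1$. Thus, almost surely, (20) holds for arbitrarily large $k$, and $x_k\not\to0$. ∎

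Neither condition on the order in Theorem 1 can simply be dropped. Nor can balance be replaced in Theorem 2 by a bound that grows, however slowly.

**PROPOSITION 4 :** *Consider iteration (1) for problem (18), with $y_1=1$, $y_2=-1$ and the other $y_i$ zero.*

1. *For any steps $\lambda_k\downarrow0$ with $\sum\lambda_k^2=\infty$, there is a deterministic balanced order for which $x_k\not\to0$.*
2. *Let $m=2$, and let $\Phi\ge0$ be nondecreasing and unbounded. There are a stationary order with $|D_k^i|\le\Phi(k)+2$, and steps $\lambda_k\downarrow0$ with $\sum\lambda_k^2=\infty$, for which $x_k$ does not tend to $0$ in probability.*

*Proof :* 1. Use the permutations that give (20) on successive stretches.

2. Choose $0<\theta_1\le1/2$ and $0<\theta_{j+1}\le\theta_j/2$ so that $\Phi(k)\ge j$ whenever $k>1/\theta_j$. Let $\varphi_1,\varphi_2,\dots$ and $U$ be independent, with $\varphi_j$ uniform on $[0,2\pi)$ and $U$ uniform on $[0,1)$. For $k\in\mathbb Z$, put

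$$F_k=\sum_j\big(\sin(k\theta_j+\varphi_j)-\sin\varphi_j\big),\qquad Y_k=\frac{k+F_k}2+U,$$

and let $U_k$ be the fractional part of $Y_k$. The increments of $Y_k$ lie in $[0,1]$. Set $i_k=1$ if $\lfloor Y_{k+1}\rfloor>\lfloor Y_k\rfloor$, and $i_k=2$ otherwise.

This order is stationary, because $((k\theta_j+\varphi_j)_j,U_k)$ is the orbit of a map that preserves the uniform product measure. Moreover,

$$2D_k^1=-2D^2_k=F_k+2U-2U_k,\qquad y_{i_k}=(F_{k+1}-F_k)-2(U_{k+1}-U_k).$$

The bound on $D_k$ follows from $|F_k|\le\sum_j\min(2,k\theta_j)\le2\Phi(k)+2$.

For the constant step $\lambda=\tan\theta_j$, the iterates approach at a geometric rate the stationary sequence

$$\hat x_k=-\sum_{l\ge1}\lambda(1+\mathbf i\lambda)^{-l}y_{i_{k-l}} .$$

The part of $\hat x_k$ that comes from the variables $U_k$ is bounded uniformly in $j$, by summation by parts. Its conditional mean given the phases is zero. An exponential $e^{\mathbf i\theta k}$ in $F_k$ produces the term $\Gamma(\theta)e^{\mathbf i\theta k}$, where

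$$\Gamma(\theta)=\frac{-\lambda(e^{\mathbf i\theta}-1)}{e^{\mathbf i(\theta+\theta_j)}/\cos\theta_j-1}.$$

We have $|\Gamma(-\theta_j)|\to2$ as $j\to\infty$. At every other frequency $\pm\theta_l$, the denominator has modulus at least $\theta_j/4$, so that $|\Gamma|\le C\theta_l$. Hence $\hat x_k$ is bounded uniformly in $j$ and $k$, while

$$\big|\mathbb E\big[\hat x_ke^{\mathbf i(k\theta_j+\varphi_j)}\big]\big|=\tfrac12|\Gamma(-\theta_j)|\to1 .$$

Now use the steps $\tan\theta_1,\tan\theta_2,\dots$ in turn. Keep the $j$-th one long enough for $\tau$ to increase by $1$, and for $|x_k-\hat x_k|\le1/j$ to hold surely at the end of the stage. At these times $x_k$ is uniformly bounded and $\liminf\mathbb E|x_k|\ge1$. ∎

## 6. APPLICATION TO THE DECOMPOSITION OF VARIATIONAL INEQUALITIES

Let $A_i=F_i+B_i$, where $F_i:X\to X$ is monotone with Lipschitz constant $\Lambda$, and $B_i$ is maximal monotone. This covers convex-concave games whose payoff is a sum of smooth convex-concave terms, the $B_i$ being normal cones to the constraint sets. The resolvent in (1) can be replaced by one step of Tseng's method [16]:

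$$\begin{aligned}z_k&=(I+\lambda_kB_{i_k})^{-1}(x_k-\lambda_kF_{i_k}x_k),\\x_{k+1}&=z_k-\lambda_k(F_{i_k}z_k-F_{i_k}x_k).\end{aligned}\tag{21}$$

When $B_i=0$, this is the extragradient method with the same sample and the same step in both stages.

**COROLLARY :** *Let $S$ be nonempty and bounded, and let $\lambda_k\downarrow0$ with $\sum\lambda_k^2=\infty$. Then the iterates (21) satisfy $\operatorname{dist}(x_k,S)\to0$ for the cyclic order. For random reshuffling this holds in probability, and it holds almost surely if in addition $\lambda_k^2\log k\to0$.*

*Proof :* Each $A_i$ is maximal by Proposition 1.4. The vector $a_k=(x_k-x_{k+1})/\lambda_k$ belongs to $A_{i_k}z_k$, and

$$\|z_k-x_{k+1}\|\le\lambda_k\Lambda\|z_k-x_k\|\le\lambda_k\Lambda\big(\|z_k-x_{k+1}\|+\lambda_k\|a_k\|\big).$$

So (2) holds for large $k$, with $\eta_k=\lambda_k\Lambda/(1-\lambda_k\Lambda)$. Apply Theorems 1 and 3. ∎

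The monotonicity of each $F_i$ matters here. If only their sum is monotone, the reshuffled extragradient method may diverge [5].

Suppose next that the operators are held by the nodes of a connected network with at least three nodes, and that a single vector is passed between neighbours and updated by (1). If the vector follows an irreducible reversible random walk, the order is not balanced, because a return trip along one edge misses a node. By Theorem 3, the method then fails on some problem, for any steps $\lambda_k\downarrow0$.

A fixed closed tour through all the nodes does succeed when $\sum\lambda_k^2=\infty$. If the tour visits node $i$ exactly $r_i$ times, that node uses $A_i/r_i$ at each visit. These $r_i$ copies add up to $A_i$, since $A_i$ has convex values, and Theorem 1.2 applies to the cyclic order on the copies.

## 7. CONCLUSION

In finite dimension, with a nonempty bounded solution set, products of resolvents whose steps decrease to zero and are not square summable approach the solutions without averaging, provided the order is balanced and steady. For Markov orders, balance is exactly the property that decides convergence in probability on all problems. Sampling with and without replacement therefore differ, for monotone inclusions, in whether the method converges at all.

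We have not obtained a rate, and when (P) has several solutions we prove convergence only to the set $S$. Outside the Markov class, we do not claim that balance is necessary. Finally, Propositions 2 and 3 both rely on finite dimension, so an extension to Hilbert spaces would need other arguments.
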